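# Threshold Neurons in Mean-Field Bayesian Networks: A Tower Law for Learnability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reduced entropy $s_\infty(y,\varepsilon)$ counts the nats per neuron that a wide Gaussian network must spend to fit a target $y$. For Lipschitz activations, Vaintrob and Hänni relate it polynomially to both sample complexity and network size. We ask what it measures when the neurons are threshold gates.

With $H\ge2$ hidden layers, the infinite-width sample complexity of every target on $\{\pm1\}^d$ is a tower of $\lfloor H/2\rfloor$ exponentials, up to polynomial terms in $d$ and slack in the accuracy. The top of the tower is $\Theta(s_\infty)$ for even $H$ and $\Theta(s_\infty^2)$ for odd $H$. A random Boolean function has reduced entropy of order $d,\sqrt d,\log d,\sqrt{\log d},\log\log d,\dots$ for $H=2,3,4,5,6,\dots$. Width robustness also fails. With two hidden layers, parity is learned from polynomially many samples at width $d+1$, but needs $\exp(d^{\Omega(1)})$ samples at infinite width, at every temperature. Removing or adding one hidden layer makes the infinite-width sample complexity polynomial again.

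## 1 Introduction

A wide Bayesian network prefers some functions to others. At the mean-field scaling, the prior probability that a width-$N$ network fits a target decays like $e^{-Ns_\infty}$, and the reduced entropy $s_\infty$ records this preference. Vaintrob and Hänni [1] show that for bounded, Lipschitz, non-polynomial activations four conditions coincide: polynomial reduced entropy, approximation by a small network, and learnability from polynomially many samples at polynomial and at infinite width.

**Which neuron?** They suggest, informally, that the infinite-width learner is therefore biased toward small circuits. A direct test is to make the neurons actual gates, $\phi=\operatorname{sgn}$, so that every finite network is a threshold circuit with a linear readout. Does the reduced entropy still measure circuit size? Does it still determine how many samples are needed?

**Main result: a tower law.** It no longer measures circuit size. Almost all Boolean functions need exponentially large circuits, yet their reduced entropy is as in the table. It does still determine sample complexity, target by target, but at a very different exchange rate.

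| Hidden layers | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $s_\infty$ of a random function | $d$ | $\sqrt d$ | $\log d$ | $\sqrt{\log d}$ |
| Samples at reduced entropy $s$ | $e^{\Theta(s)}$ | $e^{\Theta(s^2)}$ | $\exp e^{\Theta(s)}$ | $\exp e^{\Theta(s^2)}$ |

**Infinite width can destroy learning.** With two hidden layers, memorizing $n\ge d$ examples costs $O(\log n)$. We prove that approximating parity costs $d^{\Omega(1)}$. The infinite-width posterior therefore fails on a target that the same architecture learns at linear width.

**Relation to prior work.** The closest work is [1]. Its Lipschitz hypothesis excludes our model, and we use none of its theorems. Its bounds, like the norm-based bounds of [2], are polynomial in the budget at fixed depth. Large deviation principles for Gaussian networks with continuous activations appear in [3, 4] and are interpreted as feature learning in [5]. Our Lemma 5 is an elementary finite-alphabet counterpart; our concern is how the rate grows with the number of inputs. Deep sign networks have been studied by physics methods, for sensitivity to perturbations [6] and for the distribution of computed functions [7]. I know of no earlier tower law or parity separation for this model.

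Several tools are borrowed. Pinning comes from [8, 9], and its use here follows the active/lazy split and right-to-left induction of [1]. The parity bound adapts Kane's argument for intersections of halfspaces [10] and uses volume sampling [11, 12].

**The engine: rare neurons and a noise floor.** A threshold gate ignores scale. If all neurons of a layer are constant except for a fraction $p$, the next layer can read the exceptional ones at cost $\log(1/p)$. So each layer can remove one exponential from their rarity. However, the other neurons must first be made almost exactly constant, and this also takes one layer per exponential. Half the depth goes to each task. The main analytic step is to show that the silencing cannot be done faster. It rests on an uncertainty principle for measures on a half-line.

**Assumptions and scope.** Depth and accuracies are fixed, inputs are uniform, and infinite width means $N\to\infty$ with everything else held fixed. Constants $c,C>0$ depend only on the depth and accuracies, and may change from line to line.

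## 2 Setup

### 2.1 Model and prior

We use the architecture of [1], with $H$ hidden layers (depth $L=H+1$ there):
$$\zeta^1=W^1x+b^1,\qquad \zeta^{\ell+1}=\tfrac1{\sqrt N}W^{\ell+1}\operatorname{sgn}\zeta^\ell+b^{\ell+1},\qquad f_\theta=\tfrac1N\sum_{i=1}^N\alpha_i\operatorname{sgn}\zeta_i^H .$$
Under the prior $\pi_N^0$ the parameters are independent. Entries of $W^1$ are $\mathcal N(0,1/d)$ and all others are $\mathcal N(0,1)$. We set $\operatorname{sgn}0=1$.

### 2.2 Reduced entropy and the Gibbs learner

For $y:\{\pm1\}^d\to[-1,1]$, put $\mathcal L(f)=\mathbb E_x(f(x)-y(x))^2$ and
$$s_\infty(y,\varepsilon)=\limsup_N-\tfrac1N\log\pi^0_N(\mathcal L\le\varepsilon).$$
Given a sample $D$ of $n$ uniform labelled inputs, the Gibbs posterior is $\pi^D_{N,\beta}=Z_D^{-1}e^{-N\beta\widehat{\mathcal L}_D}\pi_N^0$, where $\widehat{\mathcal L}_D$ is the empirical loss. The *infinite-width sample complexity* $n^*(y,\varepsilon)$ is the least $n$ such that, for some $\beta\in[0,\infty)$,
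$$\limsup_N\ \mathbb E_D\,\mathbb E_{\theta\sim\pi^D_{N,\beta}}\,\mathcal L(f_\theta)\le\varepsilon .$$

### 2.3 Profiles

Fix $X\subseteq\{\pm1\}^d$. A neuron computes a *pattern* $h\in\{\pm1\}^X$. A *profile* consists of laws $\nu_1,\dots,\nu_H$ on patterns and a real readout $a(h)$. Its kernels are
$$K_0(x,x')=x\cdot x'/d,\qquad K_\ell(x,x')=\mathbb E_{\nu_\ell}h(x)h(x').$$
Let $P_\ell$ be the centered Gaussian law on $\mathbb R^X$ with covariance $1+K_{\ell-1}(x,x')$. Every coordinate has variance 2. Let $\nu_\ell^0$ be the law of $\operatorname{sgn}\zeta$ under $P_\ell$. The output and cost of the profile are
$$f=\mathbb E_{\nu_H}[a(h)h],\qquad \sum_{\ell=1}^H \mathrm{KL}(\nu_\ell\Vert\nu^0_\ell)+\tfrac12\mathbb E_{\nu_H}a^2 .$$

Write $\mathcal B_s(X)$ for the set of outputs of profiles of cost at most $s$, and $\mathcal B_s$ when $X$ is the cube. These functions are bounded by $\sqrt{2s}$. By data processing and Jensen's inequality, members of $\mathcal B_s$ restrict to members of $\mathcal B_s(X)$.

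We write $\|\cdot\|_X$ for the root-mean-square norm on $X$, and $\mathcal H(\mathcal F,\delta)$ for the logarithm of the $\delta$-covering number in this norm. We call $X$ *separated* if $x\cdot x'\le d/2$ for all distinct $x,x'\in X$.

## 3 Main results

Let $H\ge2$ and $k=\lfloor H/2\rfloor$. Let $\exp^{(i)}$ and $\Lambda_i$ be the $i$-fold iterates of $\exp$ and of $t\mapsto\max(1,\log t)$. Define
$$T_H(s)=\begin{cases}\exp^{(k)}(s),&H\text{ even},\\ \exp^{(k)}(s^2),&H\text{ odd},\end{cases}\qquad F_H(n)=\begin{cases}\Lambda_k(n),&H\text{ even},\\ \sqrt{\Lambda_k(n)},&H\text{ odd}.\end{cases}$$
For $s\ge1$ we have $F_H(T_H(s))=s$, and any fixed power of $T_H(s)$ is at most $T_H(Cs)$.

**Theorem 1 (Tower law).** *Fix $H\ge2$ and $0<\varepsilon_-<\varepsilon<1$. For every $d$ and every $y:\{\pm1\}^d\to[-1,1]$:*

*(a) $n^*(y,\varepsilon)\le d^2\,T_H\big(C(1+s_\infty(y,\varepsilon_-))\big)$;*

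*(b) $s_\infty(y,\varepsilon)\le C\,F_H\big(n^*(y,\varepsilon_-)+d\big)$.*

**Corollary 2 (Typical targets).** *Fix $H\ge2$ and $\varepsilon\in(0,1)$. Every target has $s_\infty(y,\varepsilon)\le CF_H(2^d)$. As $d\to\infty$, all but a vanishing fraction of Boolean targets have $s_\infty(y,\varepsilon)\ge cF_H(2^d)$.*

**Theorem 3 (Width robustness fails).** *Let $\chi(x)=x_1\cdots x_d$, fix $\varepsilon\in(0,1)$, and let $d$ be large.*

*(a) For $H=2$, $n^*(\chi,\varepsilon)\ge\exp(cd^{1/28})$.*

*(b) For $H=2$, the posterior with $N=d+1$, $n=d^{10}$ and $\beta=n/N$ has expected loss $O(d^{-1/2})$.*

*(c) For $H=1$ and for $H=3$, $n^*(\chi,\varepsilon)\le d^C$.*

Theorem 1 and Corollary 2 follow from two matching statements about profiles.

**Theorem 4 (Compression and memorization).** *Fix $H\ge2$ and $\delta\in(0,1/2]$.*

*(a) If $X$ is separated and $s\ge1$, then $\mathcal H(\mathcal B_s(X),\delta)\le d^2T_H(Cs)$.*

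*(b) For any $X$, every $y:X\to[-1,1]$ belongs to $\mathcal B_s(X)$ with $s=CF_H(|X|+d)$.*

## 4 The mean-field limit and its consequences

### 4.1 The infinite-width limit

**Lemma 5 (Large deviations).** *Fix $X$ and $s,\delta>0$. Then:*

*(a) $\pi^0_N\big(f_\theta|_X\notin\mathcal B_s(X)\big)\le e^{-Ns+o(N)}$;*

*(b) $\pi^0_N\big(\max_X|f_\theta-f|<\delta\big)\ge e^{-Ns-o(N)}$ for each $f\in\mathcal B_s(X)$.*

The proof is in Appendix A. By (a), if $s_\infty(y,\varepsilon)<s$, then some $f\in\mathcal B_s$ has $\mathcal L(f)\le\varepsilon$.

From now on $s\ge1$. We also regard $\nu_\ell$ as a law on fields, with density $(\nu_\ell/\nu^0_\ell)(\operatorname{sgn}\zeta)$ relative to $P_\ell$. This preserves its relative entropy. If $\mathrm{KL}(\nu\Vert P)\le s$, data processing gives, for every event $E$,
$$\nu(E)\le\frac{2s}{\log(1/P(E))}.\tag{1}$$

### 4.2 Pinning

Once a few evaluations of a neuron are known, a typical further evaluation follows the prior.

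**Lemma 6 (Pinning).** *Let $P$ be Gaussian on $\mathbb R^X$ and $\mathrm{KL}(\nu\Vert P)\le s$. Let $\alpha\in\{\pm1\}$ be jointly distributed with $\zeta\sim\nu$. Fix $\lambda\ge0$ and an integer $m\ge1$. Write $Z$ for evaluations of $\zeta$, each with fresh $\mathcal N(0,\lambda)$ noise added.*

*For a list $S$ of inputs, let $t(x)$ be the total variation distance between the law of $(\alpha,Z_S,Z(x))$ and the law obtained by redrawing $Z(x)$ from its prior conditional law given $Z_S$. Then some list with $|S|<m$ has $\|t\|_X^2\le s/m$.*

*Proof.* Draw $x_1,\dots,x_m$ independently and uniformly from $X$. Compare $(\alpha,Z(x_1),\dots,Z(x_m))$ with its law when $\zeta\sim P$ and $\alpha$ is an independent fair sign. The relative entropy is at most $s+\log2\le2s$. By the chain rule, for some $j$ and some $S=(x_1,\dots,x_{j-1})$, the conditional relative entropy of $Z(x_j)$, averaged over $x_j$, is at most $2s/m$. Apply Pinsker's inequality. ∎

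### 4.3 The noise floor

Let $u_x\in L^2(\nu)$ denote the random variable $h(x)=\operatorname{sgn}\zeta(x)$. The next lemma says that a tilt of bounded cost cannot push many of these variables close to a small subspace.

**Lemma 7 (Noise floor).** *Under $P$, let $(\zeta(x))_{x\in Y}$ be centered Gaussian with variances 2 and off-diagonal covariances in $[0,2-v]$, where $0<v\le1$. Let $\mathrm{KL}(\nu\Vert P)\le s$, and let $V\subseteq L^2(\nu)$ have dimension at most $m$, where $m\ge1$. Put $q=\lceil(me^{s/v})^{C_0}\rceil$ for a large absolute constant $C_0$. If $|Y|\ge q$, then $\operatorname{dist}^2(u_x,V)\ge1/q$ for some $x\in Y$.*

*Proof.* Assume $|Y|=q$. Add the constants to $V$ and complexify it. Put
$$M=e^{8s},\qquad R=\sqrt{32s},\qquad \Omega=\sqrt{(\log q)/v},\qquad G=\{d\nu/dP\le M\}.$$
The events $G^c$ and $\{|\zeta(x)|>R\}$ have $P$-probability at most $e^{-8s}$. By (1), each has $\nu$-probability at most $1/4$. So there is a sign $\sigma_x$ with
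$$\nu\big(G\cap\{0<\sigma_x\zeta(x)\le R\}\big)\ge1/4 .$$
Let $I_x=(1+\sigma_xu_x)/2$ be the indicator of $\sigma_x\zeta(x)>0$.

*Each $I_x$ sees a high frequency.* The function
$$\varphi_x(\omega)=\mathbb E_\nu\big[I_x\mathbf 1_G\,e^{i\omega\sigma_x\zeta(x)}\big]$$
is analytic in the upper half-plane, continuous on its closure, and bounded by 1. Also $\varphi_x(i\Omega)\ge e^{-\Omega R}/4$. The Poisson inequality for $\log|\varphi_x|$ gives
$$\log\varphi_x(i\Omega)\le\int_{\mathbb R}\log|\varphi_x(\omega)|\,\frac{\Omega\,d\omega}{\pi(\omega^2+\Omega^2)}\le\tfrac12\log\sup_{|\omega|\ge\Omega}|\varphi_x(\omega)| .$$
Since $\Omega R\le\sqrt{32/C_0}\,\log q$, there is a real $\omega_x$ with $|\omega_x|\ge\Omega$ such that $e_x=\mathbf 1_Ge^{i\omega_x\zeta(x)}$ satisfies
$$|\langle I_x,e_x\rangle_\nu|\ge e^{-2\Omega R}/17\ge q^{-1/8}.$$

*The high frequencies are almost orthogonal.* For $x\ne x'$,
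$$\operatorname{Var}_P\big(\omega_x\zeta(x)-\omega_{x'}\zeta(x')\big)\ge v(\omega_x^2+\omega_{x'}^2)\ge2\log q .$$
The Gram matrix of the $e^{i\omega_x\zeta(x)}$ in $L^2(P)$ therefore has off-diagonal entries at most $1/q$, and norm at most 2. Hence the Gram matrix of the $e_x$ in $L^2(\nu)$ has norm at most $2M$. Writing $\Pi_V$ for orthogonal projection, we get $\sum_x\|\Pi_Ve_x\|^2\le2M(m+1)$. Some $x$ thus has $\|\Pi_Ve_x\|\le q^{-1/4}$. For this $x$,
$$\tfrac12\operatorname{dist}(u_x,V)=\operatorname{dist}(I_x,V)\ge q^{-1/8}-q^{-1/4}\ge q^{-1/2}.\qquad∎$$

**Proposition 8 (One exponential per layer).** *Let $X$ be separated, and put $A_0=2$ and $A_\ell=\exp(CsA_{\ell-1})$. Take a profile of cost at most $s$, a layer $\ell\ge1$, and a list $S$ of at most $m$ inputs, where $m\ge1$. With $Q=A_\ell m^C$, all but at most $Q$ inputs $x$ satisfy*
$$\operatorname{dist}^2_{L^2(\nu_\ell)}\big(u_x,\operatorname{span}\{u_z:z\in S\}\big)\ge2/Q .$$

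*Proof.* Assume inductively that each $x$ has at most $A_{\ell-1}$ inputs $x'$, itself included, with $K_{\ell-1}(x,x')>1-1/A_{\ell-1}$. For $\ell=1$ this is separation.

Take $v=1/A_{\ell-1}$ and $q$ as in Lemma 7. From any $A_{\ell-1}q$ inputs we can greedily select $q$ to which that lemma applies. So fewer than $A_{\ell-1}q$ inputs have squared distance below $1/q$. This gives the claim.

Now take $m=1$ and use $\|u_x-u_{x'}\|^2=2-2K_\ell(x,x')$. This gives the inductive assumption for the next layer. ∎

Under $P_{\ell+1}$, the conditional variance of $\zeta(x)$ given $\zeta_S$ is at least the squared distance in Proposition 8. Indeed, the bias only adds a positive semidefinite term to the covariance $K_\ell$.

## 5 Compression

Let $\mathcal F_\ell$ consist of the functions $\mathbb E_{\nu_\ell}[a(h)h]$, over all $|a|\le1$ and all profiles of cost at most $s$. Let $\mathcal F_\ell^\lambda$ consist of their smoothed versions
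$$x\mapsto\mathbb E\big[a(h)\operatorname{sgn}(\zeta(x)+\sqrt\lambda\,\xi)\big],$$
where $\xi$ is an independent standard Gaussian.

### 5.1 One right-to-left step

**Lemma 9.** *For $\ell\ge2$, $\eta,\lambda\in(0,1/2]$ and $B=s/(\eta\lambda)$,*
$$\mathcal H(\mathcal F^\lambda_\ell,\eta)\le B^C\big(1+\mathcal H(\mathcal F_{\ell-1},B^{-C})\big).$$

*Proof.* Write a member of $\mathcal F_\ell^\lambda$ as $\mathbb E[\alpha\operatorname{sgn}Z(x)]$, where $\alpha\in\{\pm1\}$ has conditional mean $a(h)$. Apply Lemma 6 with $m=\lceil64s/\eta^2\rceil$.

Let $M$ be the inverse square root of the prior covariance of $Z_S$, so $\|M\|\le\lambda^{-1/2}$. Put $z=MZ_S$ and $\kappa(x)=(1+K_{\ell-1}(x',x))_{x'\in S}$. With $w=M\kappa(x)$, the prior conditional law of $Z(x)$ is $\mathcal N(z\cdot w,\,2+\lambda-|w|^2)$, and $|w|^2\le2$. Our function is therefore within $\eta/4$ of
$$x\mapsto\mathbb E\big[\alpha\,\psi(z,M\kappa(x))\big],\qquad \psi(z,w)=\operatorname{erf}\frac{z\cdot\bar w}{\sqrt{2(2+\lambda-|\bar w|^2)}},$$
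where $\bar w$ is the projection of $w$ onto the ball of radius $\sqrt2$.

Under the prior $z$ is standard Gaussian, so the Donsker–Varadhan inequality gives $\mathbb E|z|^2\le4s+2m$. Discarding $|z|>B^C$ costs at most $\eta/4$. By Maurey's sampling argument, the expectation can then be replaced by an average of $\lceil16/\eta^2\rceil$ terms, at a further cost of $\eta/4$.

On these ranges each term is $B^C$-Lipschitz in $z$, $M$ and $\kappa$. Round $M$ and the sampled vectors $z$ to a grid of mesh $B^{-C}$. Recording them and the signs takes $B^C$ bits. Finally, each $K_{\ell-1}(x',\cdot)$ belongs to $\mathcal F_{\ell-1}$, with $a(h)=h(x')$. Replace these fewer than $m$ functions by elements of a $B^{-C}$-cover. The last two changes cost at most $\eta/4$ when the exponent is large enough. ∎

### 5.2 The price of smoothing

Let $r(x)$ be the probability under $\nu_\ell$ that adding $\sqrt\lambda\,\xi$ changes the sign of $\zeta(x)$. Smoothing changes a member of $\mathcal F_\ell$ by at most $2r(x)$. For a Gaussian with any mean and standard deviation $\sigma$, the corresponding probability is at most $\sqrt\lambda/\sigma$. So (1) gives
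$$r(x)\le\frac{4s}{\log(1/\lambda)}.\tag{2}$$

For separated $X$ and $\ell\ge2$ there is a second bound. Apply Lemma 6 without noise, and bound the conditional variances by Proposition 8. For every $m$, with $Q=A_{\ell-1}m^C$,
$$\|r\|_X\le\sqrt{s/m}+\sqrt{\lambda Q}+\sqrt{Q/|X|}.\tag{3}$$
We use (2) in the upper half of the network and (3) in the lower half.

### 5.3 Proof of Theorem 4(a)

*Readout.* Since $\mathbb Ea^2\le2s$, setting $a$ to zero where $|a|>U:=8s/\delta$ changes the output by at most $\delta/4$. If $H=2$, it remains to cover $\mathcal F_2$ at scale $\eta_2=\delta/(2U)$.

If $H\ge3$, smooth the last layer. By Cauchy–Schwarz and (2), the output changes by at most $2\sqrt{8s^2/\log(1/\lambda)}$. This is $\delta/4$ when $\log(1/\lambda)=512s^2/\delta^2$. Lemma 9, at scale $\delta/(2U)$, then reduces the problem to covering $\mathcal F_{H-1}$ at a scale with $1/\eta_{H-1}\le e^{Cs^2}$.

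*Upper layers, $\ell=H-1,\dots,k+2$.* Take $\lambda=e^{-16s/\eta_\ell}$. By (2), smoothing costs at most $\eta_\ell/2$. Lemma 9 passes to $\mathcal F_{\ell-1}$ with $1/\eta_{\ell-1}\le e^{Cs/\eta_\ell}$. For every $H\ge2$ we arrive at
$$1/\eta_{k+1}\le\exp^{(H-k-1)}(Cs^2)\le T_H(Cs).$$

*Lower layers, $\ell=k+1,\dots,2$.* In (3) take $m=\lceil144s/\eta_\ell^2\rceil$ and $\lambda=\eta_\ell^2/(144Q)$. Smoothing costs at most $\eta_\ell/2$, provided $|X|\ge144Q/\eta_\ell^2$. Lemma 9 gives $1/\eta_{\ell-1}\le(A_ks/\eta_\ell)^C$. Since $A_k\le\exp^{(k)}(Cs)$, all these quantities remain at most $T_H(Cs)$. If a proviso fails, then $|X|\le T_H(Cs)$, and a grid in $[-\sqrt{2s},\sqrt{2s}]^X$ proves the theorem directly.

*First layer.* The class $\mathcal F_1$ lies in the convex hull of the $2^{O(d^2)}$ halfspaces of the cube. Maurey's argument gives $\mathcal H(\mathcal F_1,\eta_1)\le Cd^2/\eta_1^2$. Each of the $H-1$ factors $B^C$ from Lemma 9 is at most $T_H(Cs)$, and multiplying completes the proof. ∎

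## 6 Memorization by rare neurons

We prove Theorem 4(b). Put $n=|X|+d$, enlarged if necessary to exceed an absolute constant, and write $\Lambda_i=\Lambda_i(n)$. Let $\mathbf 1$ be the constant pattern. Let $e_z$ now denote the pattern equal to $-1$ exactly at $z$.

If a layer has law $\sum_iw_i\delta_{h_i}$, the next prior field is
$$\zeta=b+\sum_i\sqrt{w_i}\,g_ih_i,\tag{4}$$
with independent standard Gaussians $b,g_i$. We bound the cost of a mixture by convexity. We may also assign readouts to mixture components, since averaging over components with the same pattern only lowers the cost.

Consider a halfspace with weights $\pm1$, bias at most $d+1$ in absolute value, and margin 1. It is unchanged by perturbing each parameter by $1/(4d)$, so its first-layer prior probability is at least $e^{-Cd^2}$. This applies to $e_z(x)=\operatorname{sgn}(d-1-z\cdot x)$.

### 6.1 Silencing a layer

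Put $q(\nu)=\max_x\nu(h(x)=-1)$.

**Lemma 10 (Silencing).** *For each $u>0$ there is a first-layer law of cost at most $u$ with $q\le e^{-u/2}$. After a layer with $q(\nu)\le q$, there is a law $\nu'$ of cost at most 2 with $q(\nu')\le5e^{-1/(8q)}$. If $q\le1/(100\log n)$, the next prior gives $\mathbf 1$ probability at least $1/10$.*

*Proof.* In the first layer, shift the bias by $\sqrt{2u}$. For a later layer, write (4) as $\zeta(x)=b'+\gamma(x)$, where $b'=b+\sum_i\sqrt{w_i}g_i\sim\mathcal N(0,2)$. Then $\operatorname{Var}\gamma(x)\le4q$, so $\mathbb P(\gamma(x)\le-1)\le e^{-1/(8q)}$. The event $b'\ge1$ has probability above $1/5$. Conditioning on it gives $\nu'$, and a union bound gives the last claim. ∎

### 6.2 Two hidden layers

Here the labels are stored in variances. Put $\tau=n^{-2}$ and
$$\nu_1=\Big(1-\sum_zp_z\Big)\delta_{\mathbf 1}+\sum_{z\in X}p_z\delta_{e_z},\qquad 0\le p_z\le C\tau^2 .$$
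A first-layer neuron with bias at least $\sqrt{2\log2n}$ equals $\mathbf 1$ with probability at least $1/2$. Hence $\nu_1^0(\mathbf 1)\ge n^{-C}$, and $\nu_1$ costs $O(\log n)$.

The next field is $\zeta(z)=b'-2\sqrt{p_z}\,g_z$, with $b'$ as in Lemma 10. Change the conditional law of $b$ given $g$ so that $b'$ is uniform on $[\tau,2\tau]$ and independent of $g$. This costs $\log(1/\tau)+O(1)$. The mean of $h(z)$ becomes $\mathbb E\operatorname{erf}(b'/\sqrt{8p_z})$, which decreases continuously from 1 to 0 as a function of $p_z/\tau^2$. Choose $p_z$ to make it $(3+y(z))/4$.

Let $\nu_2$ be the equal mixture of this law and $\delta_{\mathbf 1}$. The latter costs $O(1)$ by Lemma 10. Readouts $8$ and $-6$ on the two components give exactly $y$, at total cost $O(\log n)$.

### 6.3 Three or more hidden layers

Put $j=\lceil H/2\rceil$ and $\rho=n^{-3}$. Expand $y=\sum_{i\ge1}2^{-i}y_i$ with patterns $y_i$, and define
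$$\nu^{[p]}=(1-p)\delta_{\mathbf 1}+p\sum_i2^{-i}\delta_{y_i}.$$

*Layers below $j$.* Mix the law from Lemma 10, with weight $1-\rho$, and the uniform law on the $e_z$, with weight $\rho$. Start with $u=2\log(200\Lambda_{j-1})=O(\Lambda_j)$. Since $e^{\Lambda_{i+1}}\ge\Lambda_i$, induction gives $q(\nu_\ell)\le1/(100\Lambda_{j-\ell})$ for $\ell<j$.

For any vector $w$ we have $(\mathbf 1\cdot w)^2+(e_z\cdot w)^2\ge2w_z^2$. So the covariance following each of these layers has spectrum in $[2\rho/n,2n]$. Comparing its Gaussian density with that of $\mathcal N(0,(2\rho/n)I)$ shows that every pattern has prior probability at least $e^{-Cn\log n}$. Together with the first-layer bound $e^{-Cd^2}$, this shows that all components of weight $\rho$ cost $O(1)$.

*Layer $j$.* Take $\nu_j=\nu^{[\rho]}$. By Lemma 10 and the preceding paragraph, it costs $O(1)$.

*Layers above $j$.* The field following $\nu^{[p]}$ has the law of
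$$\sqrt{2-p}\;b+\sqrt p\sum_i2^{-i/2}g_iy_i .$$
Its sign is $\mathbf 1$ when $b\ge5$ and $\sum_i2^{-i/2}|g_i|<5$, which has probability at least $c$. Its sign is $y_i$ when
$$g_i\ge3,\qquad \sqrt2\,|b|\le\sqrt p\,2^{-i/2},\qquad \sum_{l\ne i}2^{-l/2}|g_l|\le2^{-i/2}.$$
This has probability at least $\sqrt p\,e^{-Ci^2}$. For the last condition, require $|g_l|\le2^{-i/2}/6$ for $l\le i+10$, $l\ne i$, and apply Markov's inequality to the remaining terms. Since $\sum_i2^{-i}i^2<\infty$, following $\nu^{[p]}$ by $\nu^{[p']}$ costs at most
$$C+p'\log(1/p).$$

Take $p=1/\Lambda_i$ in layer $j+i<H$. Each such layer costs $O(1)$. In layer $H$ take $p=\Lambda_{H-j}^{-1/2}$, with readout $1/p$ on the $y_i$ components and 0 on the constant component. The output is exactly $y$, and the total cost is
$$O\big(\Lambda_j+\sqrt{\Lambda_{H-j}}\big)=O(F_H(n)).\qquad∎$$

## 7 Learnability

### 7.1 Low reduced entropy implies learnability

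*Proof of Theorem 1(a).* Put $s=1+s_\infty(y,\varepsilon_-)$. Choose $f^*\in\mathcal B_s$ with $\mathcal L(f^*)\le\varepsilon_-$. Fix a small constant $\Delta>0$ and let $\beta=2s/\Delta$.

*Step 1: locate the posterior.* Lemma 5(b) gives $Z_D\ge\exp(-N(\beta\widehat{\mathcal L}_D(f^*)+s)-o(N))$. Together with Lemma 5(a), this shows that with posterior probability tending to 1,
$$\widehat{\mathcal L}_D(f_\theta)\le\widehat{\mathcal L}_D(f^*)+\Delta,\qquad f_\theta\in\mathcal B_t,\qquad t=\beta\widehat{\mathcal L}_D(f^*)+2s .$$
The posterior density is at most $e^{O(N)}$, and $\|f_\theta\|_\infty^2\le N^{-1}\sum_i\alpha_i^2$. So the posterior second moment of $\mathcal L$ is bounded in $N$, and the exceptional event contributes $o(1)$.

For every $D$ we have $t=O(s^2)$, so the loss on $\mathcal B_t$ is $O(s^2)$. We may therefore discard datasets of total probability $c/s^2$, at a cost of $\Delta$ in expected loss. For $n\ge(Cs)^C$, Hoeffding's inequality lets us assume $\widehat{\mathcal L}_D(f^*)\le\varepsilon_-+\Delta$. Then $t\le t_0=Cs$.

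*Step 2: uniform convergence.* Let $n=\lceil d^2T_H(C_1s)\rceil$ with $C_1$ large, and first suppose $n\le e^{d/40}$. Draw a second sample $D'$. The $2n$ inputs are distinct and separated except with probability $2n^2e^{-d/8}\le2n^{-3}$.

Consider the event that some $f\in\mathcal B_{t_0}$ has $\mathcal L(f)^{1/2}>\widehat{\mathcal L}_D(f)^{1/2}+6\Delta$. By symmetrization, its probability is at most twice the probability that some such $f$ has $\widehat{\mathcal L}_{D'}(f)^{1/2}>\widehat{\mathcal L}_D(f)^{1/2}+5\Delta$.

Take a $\Delta$-cover on $D\cup D'$ from Theorem 4(a), clipped to $\pm\sqrt{2t_0}$. On the latter event some element $g$ of the cover has $\widehat{\mathcal L}_{D'}(g)-\widehat{\mathcal L}_D(g)\ge4\Delta^2$. Randomly swapping corresponding points of $D$ and $D'$ and applying Hoeffding's inequality bounds the total probability by
$$4n^{-3}+2\exp\big(d^2T_H(Cs)-cn/s^2\big)\le c/s^2 .$$

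If instead $n>e^{d/40}$, then $2^d\le T_H(Cs)$. In that case use a sup-norm grid on the whole cube as the cover, and increase $C_1$. No separation is needed.

In both cases the limiting expected loss is at most $(\sqrt{\varepsilon_-+2\Delta}+6\Delta)^2+\Delta$. This is below $\varepsilon$ for small $\Delta$. ∎

### 7.2 The converse

*Proof of Theorem 1(b).* Let $n=n^*(y,\varepsilon_-)$ and $K=CF_H(n+d)$. By Theorem 4(b), every sample is interpolated exactly at cost $K$. Lemma 5(b) then gives $Z_D\ge e^{-NK-o(N)}$, whatever the value of $\beta$. There are finitely many samples, so
$$\mathbb E_D\,\pi^D_{N,\beta}(\mathcal L\le\varepsilon)\le e^{NK+o(N)}\,\pi_N^0(\mathcal L\le\varepsilon).$$
At the temperature witnessing $n^*$, Markov's inequality makes the left side at least $1-\varepsilon_-/\varepsilon-o(1)$. Hence $s_\infty(y,\varepsilon)\le K$. ∎

### 7.3 Typical targets

*Proof of Corollary 2.* The upper bound is Theorem 4(b) on the whole cube, together with Lemma 5(b).

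For the lower bound, a random choice gives a separated set $X$ of size $n=\lfloor e^{d/40}\rfloor$. Its $2^d$ images under coordinate sign changes are separated and cover the cube uniformly. So if $f\in\mathcal B_s$ has loss at most $\varepsilon$, it has mean squared error at most $\varepsilon$ on one of these images.

Fix $\delta$ with $\sqrt\varepsilon+\delta<1$. A fixed vector is within $\sqrt\varepsilon+\delta$ of $n$ random signs with probability at most $e^{-cn}$. By Theorem 4(a), such an $f$ exists with probability at most $2^d\exp(d^2T_H(Cs)-cn)$. For $s=cF_H(2^d)$ with $c$ small, $T_H(Cs)\le e^{d/80}$, and this probability tends to zero. ∎

## 8 Parity with two hidden layers

We show that a cheap two-layer profile changes little along a typical edge of the cube. Since the second layer ignores scale, we need a sensitivity bound relative to the local noise level.

### 8.1 A relative sensitivity bound

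The first lemma is Kane's argument [10], run separately inside each cell of a partition.

**Lemma 11.** *Let at most $m$ halfspaces cut the cube into cells, and let $h_1,\dots,h_M$ be further halfspaces. In each cell, retain the points where all the $h_i$ take prescribed values, which may depend on the cell. The fraction of edges leaving one of the retained sets is at most $C(m+\sqrt{\log(M+1)})/\sqrt d$.*

*Proof.* Write $\partial A$ for the number of edges leaving $A$. Let $\mathsf H$ be a halfspace that is increasing in the orientation $o\in\{\pm1\}^d$. We claim
$$\partial(A\setminus\mathsf H)\le\partial A+\sum_{x\in A\cap\mathsf H}o\cdot x .$$
The sum counts downward edges leaving $A\cap\mathsf H$ minus upward ones. Every newly created boundary edge is such a downward edge. Every such upward edge stays in $\mathsf H$, so it is an old boundary edge that disappears. This proves the claim.

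Taking $A$ to be the cube shows that one halfspace cuts an $O(d^{-1/2})$ fraction of edges. This accounts for the cell boundaries. Now remove the forbidden sides of $h_1,\dots,h_M$ from each cell in turn. Each point is removed at most once, so the total increase is at most
$$\sum_x\max_i|o_i\cdot x|\le C2^d\sqrt{d\log(M+1)}.\qquad∎$$

**Lemma 12.** *Let $\nu$ be any law on halfspaces, let $V\subseteq L^2(\nu)$ have dimension less than $m$, and let $\lambda,\eta,\gamma\in(0,1/2]$. Put*
$$w(x)=\max\{\lambda,\operatorname{dist}^2(u_x,V)\},\qquad \Gamma(x,x')=\nu\big(h(x)\ne h(x')\big).$$
*Then $\Gamma(x,x')\le2\gamma m\,w(x)/\eta$ on all ordered edges, except for a fraction at most*
$$\eta+\frac{C\log(1/\lambda)\big(m+\sqrt{\log(1/\lambda)}\big)}{\gamma\sqrt d}.$$

*Proof. Interpolation.* Let $v_1,\dots,v_r$ be an orthonormal basis of $V$. Draw $J=(h_1,\dots,h_r)$ with density $\det[v_i(h_j)]^2/r!$ relative to $\nu^{\otimes r}$. Let $\mathcal I_Ju$ be the element of $V$ agreeing with $u$ on $J$. The residual $(u-\mathcal I_Ju)(h)$ is the determinant of $(v_1,\dots,v_r,u)$ evaluated on $(J,h)$, divided by $\det[v_i(h_j)]$. Cauchy–Binet gives the volume sampling bound
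$$\mathbb E_J\|u-\mathcal I_Ju\|^2\le(r+1)\operatorname{dist}^2(u,V).$$
So we can fix $J$ such that $c_x=\mathcal I_Ju_x$ satisfies $\mathbb E_x[\|u_x-c_x\|^2/w(x)]\le m$. The function $c_x$ depends only on the cell of $x$ cut out by $J$.

Put $E_x=\{h:h(x)\ne\operatorname{sgn}c_x(h)\}$ and $p(x)=\nu(E_x)$. Then $p(x)\le\|u_x-c_x\|^2$, so $p(x)\le mw(x)/\eta$ outside a fraction $\eta$ of inputs. It remains to count the edges with $\Gamma(x,x')>\gamma(p(x)+\lambda)$.

*Counting edges.* Edges between different cells make up an $O(m/\sqrt d)$ fraction. Within a cell, $\Gamma(x,x')=\nu(E_x\triangle E_{x'})$. Assign to an offending edge the least power of two $\rho\ge\max\{p(x),p(x')\}+\lambda$. There are $O(\log(1/\lambda))$ possible values. Since $p(x')\le p(x)+\Gamma$, the edge has $\Gamma\ge\gamma\rho/4$.

Fix $\rho$ and draw a Poisson sample of halfspaces with intensity $\nu/\rho$. Retain $x$ if no sampled halfspace lies in $E_x$. An offending edge of scale $\rho$ has exactly one retained endpoint with probability at least $e^{-1}(1-e^{-\gamma/8})\ge c\gamma$.

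The sample has mean size at most $1/\lambda$. By Lemma 11 and Jensen's inequality, the expected fraction of edges with exactly one retained endpoint is at most $C(m+\sqrt{\log(1/\lambda)})/\sqrt d$. Divide by $c\gamma$ and sum over $\rho$. ∎

### 8.2 Proof of Theorem 3(a)

Let $f\in\mathcal B_s$ with $H=2$. For $\eta\in(0,1/2]$ set
$$m=\lceil s/\eta^2\rceil,\qquad\lambda=e^{-s/\eta},\qquad\gamma=\eta^4/(sm).$$
Apply Lemma 6 without noise to $\nu_2$, obtaining $S$. Apply Lemma 12 to $\nu_1$ and $V=\operatorname{span}\{u_z:z\in S\}$. Put $\tau(x)=\eta\sqrt{w(x)}$. If a second-layer neuron changes sign along $(x,x')$, then one of two events occurs.

The first is $|\zeta(x)|\le\tau(x)$. If $w(x)>\lambda$, the prior conditional variance is at least $w(x)$, so the $\nu_2$-probability is at most $t(x)+\eta$. If $w(x)=\lambda$, it is at most $4\eta$ by (1). Its average over $x$ is thus $O(\eta)$.

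The second is $|\zeta(x)-\zeta(x')|\ge\tau(x)$. The difference has prior variance $4\Gamma(x,x')$, so (1) bounds the $\nu_2$-probability by $16s\Gamma/\tau^2$. This is at most $32\eta$ off the exceptional edges of Lemma 12. Those form a fraction at most $\eta+Cs^4\eta^{-9}d^{-1/2}$.

Cauchy–Schwarz at the readout now gives, for a uniform edge,
$$\mathbb E\big(f(x)-f(x')\big)^2\le Cs\big(\eta+s^4\eta^{-9}d^{-1/2}\big).$$
If $f$ has loss at most $\varepsilon'<1$ against parity, the left side is at least $4(1-\sqrt{\varepsilon'})^2$. Taking $\eta=c/s$ gives $s^{14}\ge c\sqrt d$. Hence $s_\infty(\chi,\varepsilon')\ge cd^{1/28}$. With $\varepsilon'=(1+\varepsilon)/2$, Theorem 1(b) gives $\log(n^*(\chi,\varepsilon)+d)\ge cd^{1/28}$. ∎

Parts (b) and (c) are proved in Appendix B.

## 9 Discussion

**Steep sigmoids.** Let $f^\kappa_\theta$ use $\tanh(\kappa\,\cdot)$ with the same parameters, and fix $d$. Suppose a layer of the two networks differs in mean square by at most $u$ at some input. The squared differences in the next layer are then conditionally independent and bounded, and their mean tends to zero as $u\to0$ and $\kappa\to\infty$. Chernoff bounds, layer by layer, show that for any $\delta,R>0$ and large $\kappa$,
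$$\pi_N^0\big(\|f^\kappa_\theta-f_\theta\|_\infty>\delta\big)\le e^{-RN}\quad\text{for large }N.$$
So, up to slack in accuracy, $s_\infty$ is also the reduced entropy of every sufficiently steep sigmoid. The required slope depends on $d$. In particular, the polynomial bounds of [1] cannot hold uniformly in the Lipschitz constant.

**Relation to circuit complexity.** For threshold gates every function has reduced entropy $O(d)$, so polynomial reduced entropy says nothing about circuit size. The informative scale is much smaller. By Theorem 1, and up to slack in accuracy, polynomially many samples suffice exactly when $s_\infty=O(\log d)$ for $H=2$, and exactly when $s_\infty=O(\sqrt{\log d})$ for $H=3$.

**What remains open.** The exponent $1/28$ has not been optimized. The tower law holds at every fixed $H\ge2$, but we separate learnability at polynomial and infinite width only for $H=2$. For deeper networks, Theorem 1(b) would give a separation from any small network whose function has reduced entropy $\omega(F_H(d))$.

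## Appendix A Proof of Lemma 5

Let $\hat\nu_\ell$ be the empirical law of the patterns in layer $\ell$. Given the earlier layers, these $N$ patterns are independent with the law $\hat\nu^0_\ell$ determined by $\hat\nu_{\ell-1}$. By the method of types, there are polynomially many possible sequences $(\hat\nu_\ell)$, and each has probability
$$\exp\Big(-N\sum_\ell\mathrm{KL}(\hat\nu_\ell\Vert\hat\nu_\ell^0)+O(\log N)\Big).$$

Let $\hat a(h)$ be the average readout of the last-layer neurons with pattern $h$. Then $f_\theta|_X$ is the output of the profile $(\hat\nu,\hat a)$. Given the patterns, the $\hat a(h)$ are independent $\mathcal N(0,1/(N\hat\nu_H(h)))$. So $N\mathbb E_{\hat\nu_H}\hat a^2$ is chi-squared with at most $2^{|X|}$ degrees of freedom. Summing its tail over the possible sequences proves (a).

For (b), approximate a profile for $f$ by empirical laws with the same supports. Orthant probabilities are continuous in the covariance, because each coordinate has variance 2. Finite cost implies that $\nu_\ell^0$ is positive on the support of $\nu_\ell$. The relative entropies therefore converge. Finally, $\hat a$ lies in any fixed neighbourhood of $a$ with conditional probability at least $\exp(-\frac N2\mathbb E_{\nu_H}a^2-o(N))$. ∎

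## Appendix B Where parity is learned

The $d+1$ step functions $\operatorname{sgn}(\sum_ix_i-t)$, for $t=-d-1,-d+1,\dots,d-1$, have margin 1. Parity is a linear combination of them with coefficients in $\{0,\pm1\}$.

**Proof of Theorem 3(b).** Let the first layer compute the steps, let the second copy the first, and let the readout form parity. Perturbing each parameter by at most $1/(4nN)$ preserves all signs and changes the output by at most $1/n$. Hence $Z_D\ge e^{-K}$ for every $D$, with $K=O(d^3)$.

Put $B=(1+\|f_\theta\|_\infty)^2$. The pointwise loss lies in $[0,B]$, so convexity gives $\mathbb E_De^{-n\widehat{\mathcal L}_D}\le e^{-n\mathcal L/(2B)}$. Under the joint law of the sample and a posterior draw, it follows that $\mathbb Ee^{n\mathcal L/(2B)}\le e^K$. Thus $\mathbb E[\mathcal L/B]\le2K/n$.

Also $\mathbb EB^2\le CK^2$, since $B$ is subexponential under the prior and the posterior density is at most $e^K$. By Cauchy–Schwarz and $\mathcal L\le B$,
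$$\mathbb E\mathcal L\le CK^{3/2}n^{-1/2}=O(d^{-1/2}).\qquad∎$$

**Proof of Theorem 3(c).** For $H=1$, the uniform law on the steps shows that $\chi\in\mathcal B_{Cd^2}$. Also $\mathcal B_s$ lies in $\sqrt{2s}$ times the convex hull of the halfspaces. Its log-covering number on any sample is therefore $O(sd^2/\delta^2)$. With this bound, the argument of §7.1 gives polynomial sample complexity.

For $H=3$, Theorem 1(a) reduces the claim to approximating $\chi$ at cost $O(\sqrt{\log d})$.

*Layer 1.* Mix the law from Lemma 10 with weight $d^{-2}$ on the uniform law of the steps. At cost $O(\log\log d)$ we get $q(\nu_1)\le1/(100\log d)$.

*Layer 2.* Shifting the field (4) by $d\chi$ costs at most $2d^6$, and produces the pattern $\chi$ with probability at least $1/2$. By (1), $\nu_2^0(\chi)\ge e^{-8d^6}$. Give $\chi$ weight $p=d^{-6}$. Give the remaining weight to the law from Lemma 10, which has $q\le d^{-7}$. This layer costs $O(1)$.

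*Layer 3.* The field is $b'+\sqrt p\,g\chi+\gamma$, where $b'\sim\mathcal N(0,2-p)$ is independent of $g$ and $\operatorname{Var}\gamma(x)\le4d^{-7}$. The event $\{|b'|\le\sqrt p,\ g\ge2\}$ has probability at least $cd^{-3}$. Conditioned on it, the sign differs from $\chi(x)$ with probability at most $Cd^3e^{-d/8}$. Give this conditional law weight $(\log d)^{-1/2}$ and readout $\sqrt{\log d}$. Give the remaining weight to the prior, with readout 0. The output is $\chi+o(1)$ uniformly, and the total cost is $O(\sqrt{\log d})$. ∎

## References

1. D. Vaintrob and K. Hänni. Width-robust learnability in mean-field Bayesian neural networks. arXiv:2607.05735, 2026.
2. B. Neyshabur, R. Tomioka and N. Srebro. Norm-based capacity control in neural networks. COLT, 2015.
3. C. Macci, B. Pacchiarotti and G. L. Torrisi. Large and moderate deviations for Gaussian neural networks. Preprint, 2024.
4. Q. Vogel. Large deviations of Gaussian neural networks with ReLU activation. arXiv:2405.16958, 2024.
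5. K. Papagiannouli, D. Trevisan and G. P. Zito. Beyond NNGP: large deviations and feature learning in Bayesian neural networks. arXiv:2602.22925, 2026.
6. B. Li and D. Saad. Large deviation analysis of function sensitivity in random deep neural networks. arXiv:1910.05769, 2019.
7. A. Mozeika, B. Li and D. Saad. Space of functions computed by deep-layered machines. arXiv:2004.08930, 2020.
8. A. Montanari. Estimating random variables from random sparse observations. European Transactions on Telecommunications, 2008.
9. P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.
10. D. M. Kane. The average sensitivity of an intersection of half spaces. STOC, 2014. arXiv:1309.2987.
11. A. Deshpande, L. Rademacher, S. Vempala and G. Wang. Matrix approximation and projective clustering via volume sampling. Theory of Computing, 2006.
12. M. Dereziński and M. K. Warmuth. Unbiased estimates for linear regression via volume sampling. NeurIPS, 2017.
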